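\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
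\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\xss}{\mathbf x_{\mathrm{ss}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Three frequencies for four states: The exact dimension threshold
for approximating multisine responses on quadratic manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment matching on a quadratic manifold reproduces quadratically many
frequencies in the reduced order. Most of them, however, are sums and
differences of the others, and each freely prescribed frequency still costs
two real states. This paper determines how far that cost can be lowered.
Consider a stable, controllable single-input linear system of order at least
$2k$, driven by $k$ sinusoids with fixed amplitudes and rationally independent
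frequencies. We prove that real quadratic manifolds of dimension $r$
approximate its steady-state trajectory arbitrarily well if and only if
$r\ge 4k/3$. This holds on every time interval and with no restriction on the
encoder. For manifolds of degree $d$, the condition $r\ge 2dk/(2d-1)$ is
necessary, and it is sufficient when $d$ is a power of two. With at most six
states above the threshold, an input-driven quadratic model locks locally onto
the input phases and tracks the full state for all time to any prescribed
accuracy. For large enough full order, this model is a Petrov--Galerkin
projection with a constant test matrix. The coefficients of the constructions
grow as the tolerance decreases.
\end{abstract}

\noindent\textbf{Keywords:} Quadratic manifolds; Model order reduction;
Moment matching; Polynomial Kolmogorov widths; Lower bounds; Multisine inputs

\section{Introduction}

Quadratic manifolds are used in model order reduction when linear subspaces of
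small dimension are too inaccurate, as happens for transport
problems~\cite{HPU}. The full state is written as a polynomial of degree two in
$r$ reduced coordinates. Such a manifold can span about $r^2/2$ directions, so
one may hope to replace a linear reduced-order model (ROM) by a much smaller
nonlinear one. The manifold is commonly fitted to snapshots~\cite{BF,GWW,SP}.

Padhi and Gugercin~\cite{PG} obtain it instead from the nonlinear moments of
Astolfi~\cite{Ast}. For a linear time-invariant (LTI) system and $k$ driving
frequencies $\mu_j$, they construct a real quadratic ROM of order $2k$. It
reproduces the steady state for a family of inputs containing the $\mu_j$ and
all mixed frequencies $\mu_i\pm\mu_j$. They leave the optimal selection of the
signal generator for future work. Suppose now that the application dictates the
frequencies. Almost every list of $k$ frequencies is rationally independent,
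and such a list cannot be formed from sums and differences of fewer than $k$
numbers. The construction then uses $2k$ states, exactly as a linear subspace
does. We ask whether any quadratic manifold can do better, and by how much.

If the amplitudes and the phases both vary, the steady states fill an open
subset of a $2k$-dimensional space, and nothing can be saved. We therefore fix
the amplitudes and leave the phases free. This covers the approximation of a
single steady-state trajectory, which is the task on which \cite{PG} compares
moment matching with the greedy method of~\cite{SP}. We require the full state.
Matching only the output is a different problem, for which orders below the
dimension of the generator are known~\cite{ABG,HA}.

The closest lower bound we know is that of Buchfink, Glas and
Haasdonk~\cite{BGH}. They bound the error of a polynomial manifold by a linear
Kolmogorov width at the dimension of its span. For $k$ sinusoids and degree
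two, this requires $r$ to be at least about $2\sqrt k$. Since the trajectory is
dense in a $k$-torus, a dimension count gives the better bound $r\ge k$. Curves
that lie in no low-degree polynomial image are also studied in complexity
theory, where Raz~\cite{Raz} calls them elusive. We are not aware of a result
in either field that closes the gap between $k$ and $2k$. Our contributions are
the following.

\begin{itemize}
\item For $k$ rationally independent frequencies with fixed amplitudes, the
least dimension at which real quadratic manifolds reach arbitrary accuracy is
exactly $\lceil 4k/3\rceil$ (Theorem~\ref{thm:main}). For degree $d$ it is at
least $\lceil 2dk/(2d-1)\rceil$, with equality when $d$ is a power of two. The
lower bound allows unbounded coefficients, discontinuous encoders and
arbitrarily short time intervals.

\item The threshold is attained, up to six states, by a quadratic ROM with
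identity mass matrix (Theorem~\ref{thm:rom}). It corrects small errors in the
initial phases, and its remaining error can be made arbitrarily small uniformly
in time. If the full order is at least $2k+4r+1$, where $r$ is the order of the
ROM, it is a projection of the form used in~\cite{PG}
(Corollary~\ref{cor:pg}).

\item The order $2k$ is optimal on an infinite horizon under either of two
common requirements (Proposition~\ref{prop:2k}). One is exact reproduction by
a bounded reduced trajectory with a constant test matrix and a uniformly
invertible mass matrix. The other is an affine encoder.
\end{itemize}

Several ingredients come from elsewhere. The manifolds combine amplitude
modulation and square-law detection with the familiar embedding of a torus by
iterated tubes. That limits of polynomial representations can be more
economical than exact ones is the idea behind border rank~\cite{Bini}. The
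lower bound adapts the classical count of lines on a complete intersection of
low degree~\cite{Deb}. It also passes to a limit of rescaled polynomial curves,
a device used for non-proper polynomial maps in~\cite{JL}. The ROM uses input
injection as in~\cite{Ast} and high-frequency averaging as in~\cite{KJ,DSEJ}.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:def} defines
the threshold and treats the two cases in which $2k$ is optimal.
Section~\ref{sec:threshold} determines the threshold, and
Section~\ref{sec:rom} constructs the ROM. Section~\ref{sec:example} applies the
results to the transport equation, and Section~\ref{sec:conclusion} lists what
remains open.

\section{Background}\label{sec:background}

This section collects the algebraic facts we need, describes the steady states
to be approximated, and recalls the form of a quadratic ROM.

\subsection{Notation}

We identify $\C^k$ with $\R^{2k}$, write $|\cdot|$ for the Euclidean norm, and
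set $\T^k=\{z\in\C^k:|z_1|=\dots=|z_k|=1\}$. The Jacobian of a map $\Phi$ is
$D\Phi$. Numbers are \emph{rationally independent} if they are linearly
independent over $\mathbb Q$. We use three standard facts about complex
algebraic sets; see~\cite{Mum}.

\begin{itemize}
\item[(F1)] The Zariski closure of the image of a polynomial map on $\C^r$ is
irreducible, and its dimension is the largest rank of the Jacobian. The image
is dense in this closure in the Euclidean topology.
\item[(F2)] The dimension of an irreducible algebraic set is the largest number
of coordinates that are algebraically independent on it. Its proper algebraic
subsets have smaller dimension.
\item[(F3)] Fewer than $\rho$ homogeneous polynomials of positive degree in
$\rho$ complex variables have a common nonzero root.
\end{itemize}

\subsection{Steady states under multisine inputs}

Throughout, the full-order model (FOM) and its input are
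\begin{equation}\label{eq:fom}
\dot\bx=\bA\bx+\bB u,\qquad
u(t)=\sum_{j=1}^k\alpha_j\cos(\mu_jt+\vartheta_j).
\end{equation}
We assume that $\bA\in\R^{n\times n}$ is Hurwitz, $\bB\in\R^n$, the pair
$(\bA,\bB)$ is controllable, and $n\ge2k$. The amplitudes $\alpha_j>0$ and the
distinct frequencies $\mu_j>0$ are fixed. The phase vector $\vartheta\in\R^k$
is arbitrary.

Put $z_j(t)=e^{\ii(\mu_jt+\vartheta_j)}$, and define real-linear maps on $\C^k$
by
\[
\bS z=(\ii\mu_jz_j)_j,\qquad
\bL z=\sum_j\alpha_j\re z_j,\qquad
\bPi z=\sum_j\alpha_j\re\big((\ii\mu_j\bI-\bA)^{-1}\bB z_j\big).
\]
Then $\dot z=\bS z$, $u=\bL z$ is a signal generator for the input, and
\begin{equation}\label{eq:sylv}
\bA\bPi+\bB\bL=\bPi\bS .
\end{equation}
The steady state of \eqref{eq:fom} is therefore $\xss(t)=\bPi z(t)$. If the
frequencies are rationally independent, then $\{z(t):t\ge0\}$ is dense in
$\T^k$ by Kronecker's theorem.

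\begin{lem}\label{lem:krylov}
Let $p(s)=\prod_j(s^2+\mu_j^2)$ and $\bb=p(\bA)^{-1}\bB$. The vectors
$\bA^j\bb$, $0\le j<n$, form a basis of $\R^n$, and the first $2k$ of them span
the range of $\bPi$. In particular, $\bPi$ is injective.
\end{lem}

\begin{proof}
The first claim follows from controllability, since $p(\bA)$ is invertible and
commutes with $\bA$. The complexified range of $\bPi$ is spanned by the vectors
$(\pm\ii\mu_j\bI-\bA)^{-1}\bB$. These are the polynomials
$p(s)/(\pm\ii\mu_j-s)$ evaluated at $\bA$ and applied to $\bb$. Up to scaling,
these polynomials form a Lagrange basis of the polynomials of degree less
than $2k$.
\end{proof}

\subsection{Quadratic reduced systems}

A \emph{manifold of degree $d$ and dimension $r$} is the image of a polynomial
map $\Phi:\R^r\to\R^n$ of degree at most $d$, called the decoder. A rule that
assigns reduced coordinates to a full state is an encoder. The ROMs
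of~\cite{PG} use a decoder $\Phi(\bx_r)=\bV_1\bx_r+\bV_2(\bx_r\otimes\bx_r)$
and a constant test matrix $\bW\in\R^{n\times r}$:
\begin{equation}\label{eq:pg}
\bW^\top D\Phi(\bx_r)\,\dot\bx_r=\bW^\top\big(\bA\Phi(\bx_r)+\bB u\big).
\end{equation}
We call $\bW^\top D\Phi(\bx_r)$ the mass matrix. If $\bW^\top\bV_1=\bI$ and
$\bW^\top\bV_2=\mathbf 0$, it is the identity, and \eqref{eq:pg} takes the form
\begin{equation}\label{eq:qrom}
\dot\bx_r=\bA_r\bx_r+\bH_r(\bx_r\otimes\bx_r)+\bB_ru .
\end{equation}

\section{Defining the dimension threshold}\label{sec:def}

Whatever its dynamics, a ROM cannot be more accurate than its manifold. We
measure the best possible manifold by the polynomial Kolmogorov width
of the trajectory, following~\cite{BGH}.

\begin{defi}\label{def:width}
For an interval $I\subset\R$ of positive, possibly infinite, length, let
\[
\delta_{r,d}(I)=\inf_{\Phi}\ \sup_{t\in I}\ \dist\big(\xss(t),\Phi(\R^r)\big),
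\]
where $\Phi:\R^r\to\R^n$ ranges over all polynomial maps of degree at most $d$.
The \emph{dimension threshold} is $r_d(I)=\min\{r:\delta_{r,d}(I)=0\}$.
\end{defi}

The decoder $\bPi$ shows that $r_d(I)\le2k$. The next result explains why
existing constructions do not go below this value. Part~(i) concerns exact
projections such as those of~\cite{PG}. Part~(ii) concerns the encoders used to
fit the manifolds in~\cite{BF,GWW,SP}.

\begin{prop}\label{prop:2k}
Let $\mu_1,\dots,\mu_k$ be rationally independent.
\begin{itemize}
\item[(i)] Let $\Phi:\R^r\to\R^n$ be of class $C^1$ and let
$\bW\in\R^{n\times r}$. Suppose that $\bx_r(t)$ is bounded, that
$\Phi(\bx_r(t))=\xss(t)$ for $t\ge0$, and that
$\inf_{t\ge0}|\det\bW^\top D\Phi(\bx_r(t))|>0$. Then $r\ge2k$.
\item[(ii)] Let $\Phi$ have degree at most two and let $E:\R^n\to\R^r$ be
affine. Then there is a subspace $\mathcal U$ of dimension at most $r$ with
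\[
\sup_{t\ge0}|\xss(t)-\Phi(E(\xss(t)))|\ \ge\
\sup_{t\ge0}\dist(\xss(t),\mathcal U).
\]
For $r<2k$, the right-hand side is at least the smallest singular value
of $\bPi$.
\end{itemize}
\end{prop}

\begin{proof}
(i) The closure $\mathcal K$ of the reduced trajectory is compact, and
$\Phi(\mathcal K)=\bPi\T^k$. Cover $\mathcal K$ by finitely many compact sets
$\mathcal K_i$, each inside an open set on which $\bW^\top\Phi$ is a
diffeomorphism. Let $\Gamma_i$ be $\Phi$ composed with the corresponding
inverse. The closed sets
$\mathcal E_i=\{z\in\T^k:\bPi z\in\Phi(\mathcal K_i)\}$ cover $\T^k$, and
$\bPi z=\Gamma_i(\bW^\top\bPi z)$ on $\mathcal E_i$. At a point interior to
$\mathcal E_i$ in $\T^k$, differentiation gives
\[
\bPi\xi=D\Gamma_i(\bW^\top\bPi z)\,\bW^\top\bPi\xi
\qquad\text{for all $\xi$ tangent to $\T^k$ at $z$.}
\]
By continuity, this holds on the closure of the interior of $\mathcal E_i$.
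These closures cover $\T^k$, because the boundaries of the $\mathcal E_i$ are
nowhere dense. Hence $\bW^\top\bPi\xi\ne0$ for every nonzero tangent vector
$\xi$. But every $\xi\in\C^k$ is tangent to $\T^k$ somewhere: choose $z_j$ with
$\xi_j\in\ii\R z_j$. So $\bW^\top\bPi$ is injective and $r\ge2k$.

(ii) The map $\Phi\circ E$ has degree at most two, and its linear part $\bR$
has rank at most $r$. The odd part of the error $\bx-\Phi(E(\bx))$ is
$\bx-\bR\bx$. The closure $\bPi\T^k$ of the trajectory is symmetric about the
origin, so the inequality holds with $\mathcal U$ the range of $\bR$. If
$r<2k$, the range of $\bPi$ contains a unit vector $\nu\perp\mathcal U$. Then
$\max_{z\in\T^k}\nu^\top\bPi z\ge|\bPi^\top\nu|\ge\sigma_{\min}(\bPi)$.
\end{proof}

\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{%
Both obstructions disappear once we accept a nonlinear encoder and an
arbitrarily small error. One third of the $2k$ states can then be removed from
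a quadratic manifold, and no more.}}

\section{Determining the dimension threshold}\label{sec:threshold}

We proceed in two steps. Theorem~\ref{thm:upper} constructs manifolds of
dimension below $2k$, and Theorem~\ref{thm:lower} bounds the dimension of all
manifolds from below. Together they give the main result,
Theorem~\ref{thm:main}.

\subsection{Manifolds from amplitude modulation}

A sinusoid of known amplitude occupies two coordinates but does not use their
radial direction. We can store another number there, and a quadratic function
reads it back. For $z\in\T^3$ and small $\eps>0$, consider the encoder and
decoder
\begin{equation}\label{eq:am}
\begin{gathered}
a_1=\sqrt{1+\eps\re z_3}\;z_1,\qquad a_2=\sqrt{1+\eps\im z_3}\;z_2,\\
\Psi(a_1,a_2)=\Big(a_1,\ a_2,\
\frac{(|a_1|^2-1)+\ii(|a_2|^2-1)}{\eps}\Big).
\end{gathered}
\end{equation}
From four real coordinates, $\Psi$ returns the two \emph{carriers} $z_1,z_2$
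within $\eps$, and it returns $z_3$ exactly. For higher degrees, the
construction can be iterated along a binary tree.

\begin{thm}\label{thm:upper}
Let $d$ be a power of two, $r=k+\lceil k/(2d-1)\rceil$ and $0<\eps\le1/4$.
There are a polynomial map $\Psi:\R^r\to\C^k$ of degree at most $d$ and a
smooth map $E:\T^k\to[-2,2]^r$ such that $|\Psi_j(E(z))-z_j|\le2\eps$ for all
$z\in\T^k$ and all $j$.
\end{thm}

\begin{proof}
Split the indices into $\lceil k/(2d-1)\rceil$ groups of size at most $2d-1$.
It suffices to treat a group $z_1,\dots,z_m$ with $m+1$ coordinates. Call the
coordinates $y_{m+1},\dots,y_{2m+1}$, and define
\begin{equation}\label{eq:tree}
y_j=\frac{y_{2j}^2+y_{2j+1}^2-1}{\eps}\quad(j=m,\dots,2),\qquad
\Psi_j=y_{2j}+\ii y_{2j+1}\quad(1\le j\le m).
\end{equation}
All indices are less than $4d$. By downward induction, $y_j$ has degree at most
$2d/2^l$ when $2^l\le j<2^{l+1}$. Since only indices $j\ge2$ occur, $\Psi$ has
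degree at most $d$.

To encode $z$, set $y_1=0$ and $y_{2j}+\ii y_{2j+1}=\sqrt{1+\eps y_j}\,z_j$ for
$j=1,\dots,m$. By induction $|y_j|\le2$, so the square roots are smooth. These
values satisfy \eqref{eq:tree}. Hence
$|\Psi_j-z_j|=|\sqrt{1+\eps y_j}-1|\le2\eps$.
\end{proof}

\subsection{A lower bound for all polynomial manifolds}

The decoders above have no limit as $\eps\to0$, so a matching lower bound must
handle divergent sequences of decoders. We take limits of their images
instead. If the dimension is too small, the limit forces the complexified
torus to contain a nonconstant polynomial curve, which is impossible.

In this subsection we regard $z(t)$ as the point of $\R^{2k}\subset\C^{2k}$
with coordinates $c_j=\cos(\mu_jt+\vartheta_j)$ and
$s_j=\sin(\mu_jt+\vartheta_j)$.

\begin{thm}\label{thm:lower}
Let $\mu_1,\dots,\mu_k$ be rationally independent, let $I$ be an interval of
positive length, and let $d\ge1$. Suppose that $\Psi_m:\C^r\to\C^{2k}$,
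$m\in\mathbb N$, are polynomial maps of degree at most $d$ with
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\dist\big(z(t),\Psi_m(\C^r)\big)=0
\qquad\text{for every }t\in I.
\end{equation}
Then $(2d-1)\,r\ge2dk$.
\end{thm}

\begin{proof}
Let $Q_j=c_j^2+s_j^2-1$ and
$\mathcal T=\{Q_1=\dots=Q_k=0\}\subset\C^{2k}$. The functions $c_j+\ii s_j$
identify $\mathcal T$ with $(\C\setminus\{0\})^k$, so $\mathcal T$ is
irreducible of dimension $k$. A polynomial restricts on $\mathcal T$ to a
Laurent polynomial in these functions. Along $z(t)$, distinct Laurent monomials
are exponentials with distinct frequencies, and these are linearly independent
on $I$. Hence $z(I)$ is Zariski dense in $\mathcal T$.

\emph{Step 1: removing redundant coordinates.}
After passing to a subsequence, the largest rank of $D\Psi_m$ is a number
$\rho\le r$ independent of $m$. We prove that $(2d-1)\rho\ge2dk$. This is clear
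if $\rho=2k$, so assume $\rho<2k$. Restrict $\Psi_m$ to an affine subspace of
dimension $\rho$ on which the rank $\rho$ is attained. By (F1) and (F2), the
Euclidean closure of the image does not change. We may thus assume that
$\Psi_m$ is defined on $\C^\rho$, that \eqref{eq:approx} still holds, and that
$D\Psi_m$ is injective on a dense set.

\emph{Step 2: the limit of the images.}
Fix $N$ with $\binom{N+\rho+1}{\rho+1}>\binom{dN+\rho}{\rho}$. This is possible
because the left-hand side has higher degree in $N$. Let $J$ be a set of
$\rho+1$ coordinates of $\C^{2k}$. By comparing dimensions, there is a nonzero
polynomial $P_{m,J}$ of degree at most $N$ in these coordinates with
$P_{m,J}\circ\Psi_m=0$. Normalize its coefficient vector to length one. Along a
subsequence, $P_{m,J}\to P_J\ne0$ for every $J$.

Let $\mathcal Y$ be the common zero set of the $P_J$. By (F2),
$\dim\mathcal Y\le\rho$. Moreover, $\mathcal Y$ contains every accumulation
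point of every sequence $y_m\in\Psi_m(\C^\rho)$. It therefore contains $z(I)$,
and hence $\mathcal T$. In particular, $\kappa=\rho-k$ is nonnegative.

\emph{Step 3: isolating the torus by $\kappa$ equations.}
There are linear combinations $F_1,\dots,F_\kappa$ of $Q_1,\dots,Q_k$ such that
\[
\mathcal Z=\mathcal Y\cap\{F_1=\dots=F_\kappa=0\}
\]
has dimension at most $k$. Indeed, an irreducible set of dimension greater than
$k$ is not contained in $\mathcal T$, so a generic combination does not vanish
identically on it. Each successive generic equation therefore lowers the
dimension, as long as the dimension exceeds $k$.

Since $\mathcal T\subset\mathcal Z$, the set $\mathcal T$ is an irreducible
component of $\mathcal Z$. The other components meet it in a proper algebraic
subset. By Zariski density, there is $t_0\in I$ such that $z(t_0)$ lies on no
other component.

\emph{Step 4: a polynomial curve in the torus.}
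Suppose that $2d\kappa<\rho$. Choose $x_m\in\C^\rho$ with
$\Psi_m(x_m)\to z(t_0)$ and $D\Psi_m(x_m)$ injective. Expand
\[
F_i(\Psi_m(x_m+\tau v))=F_i(\Psi_m(x_m))+\sum_{l=1}^{2d}\tau^lG_{m,i,l}(v),
\qquad 1\le i\le\kappa,
\]
where $G_{m,i,l}$ is homogeneous of degree $l$ in $v\in\C^\rho$. By (F3), these
$2d\kappa$ polynomials have a common root $v_m\ne0$. The curve
$\gamma_m(\tau)=\Psi_m(x_m+\tau v_m)$ has degree at most $d$. It is not
constant, since $\gamma_m'(0)\ne0$, and every $F_i$ is constant along it.

Multiply $v_m$ by a positive number so that the largest norm among the
coefficients of $\tau,\dots,\tau^d$ in $\gamma_m$ equals one. A subsequence of
the $\gamma_m$ then converges coefficientwise to a nonconstant polynomial curve
$\gamma$ with $\gamma(0)=z(t_0)$. By Step~2, $\gamma(\C)\subset\mathcal Y$.
Also $F_i(\gamma(\tau))=F_i(z(t_0))=0$ for all $\tau$. Thus
$\gamma(\C)\subset\mathcal Z$. By irreducibility, the curve lies in a single
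component of $\mathcal Z$. That component contains $z(t_0)$, so it is
$\mathcal T$.

Along $\gamma$, the polynomials $c_j+\ii s_j$ and $c_j-\ii s_j$ in $\tau$ now
have product one, so both are constant. Then $\gamma$ is constant, a
contradiction. Hence $\rho\le2d(\rho-k)$, as claimed.
\end{proof}

\begin{thm}\label{thm:main}
Consider \eqref{eq:fom} with rationally independent frequencies, and let $I$ be
any interval of positive length. Let $d\ge1$, and let $d'$ be the largest power
of two not exceeding $d$. Then
\[
k+\Big\lceil\frac{k}{2d-1}\Big\rceil\ \le\ r_d(I)\ \le\
k+\Big\lceil\frac{k}{2d'-1}\Big\rceil\ \le\ k+\Big\lceil\frac kd\Big\rceil .
\]
In particular, $r_2(I)=\lceil4k/3\rceil$.
\end{thm}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with degree $d'$, take
$\Phi=\bPi\Psi$, and let $\eps\to0$. The last inequality holds because
$2d'-1\ge d$. For the lower bound, suppose that $\delta_{r,d}(I)=0$, and take
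decoders $\Phi_m$ whose errors tend to zero. By Lemma~\ref{lem:krylov}, $\bPi$
has a left inverse $\bPi^+$. The complexifications of $\bPi^+\Phi_m$ satisfy
\eqref{eq:approx}, so $r\ge k+k/(2d-1)$.
\end{proof}

\begin{rem}\label{rem:mixed}
The lower bound extends to inputs with additional, dependent frequencies,
provided that $n$ is at least the number of distinct exponents in the input.
The corresponding resolvent vectors are then linearly independent, and a linear
map extracts any $k$ independent sinusoids from the state. The saving, however,
can disappear. If all mixed frequencies of~\cite{PG} are present, the
trajectory spans $2k^2+2k+1$ dimensions. A quadratic manifold with $r<2k$ spans
at most $\binom{r+2}{2}\le2k^2+k$. For those inputs, the order $2k$ is already
optimal by the argument of~\cite{BGH}.
\end{rem}

\section{Constructing a quadratic ROM near the threshold}\label{sec:rom}

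Theorem~\ref{thm:upper} provides a manifold but no dynamics. The modulation in
\eqref{eq:am} is naturally produced by cubic terms such as $(|a_2|^2-1)a_1$,
which \eqref{eq:qrom} does not allow. Storing the squared moduli as additional
states would cancel the saving. Instead, we shift the carriers to high
frequencies, where quadratic terms generate the cubic ones by averaging. This
requires only five additional states, shared by all carriers.

\subsection{The reduced system}

Let $k\ge3$, $q=\lfloor k/3\rfloor$ and $K=\eps^{-3}$. The indices $j\le2q$
label carriers. For $1\le m\le q$, the pair $(2m-1,2m)$ carries the sinusoid
with index $2q+m$. We write $j'$ for the partner of $j$ in its pair, and set
\[
n_{2m-1}=1,\qquad n_{2m}=2,\qquad
\beta_{2m-1}=\tfrac14\mu_{2q+m},\qquad \beta_{2m}=-\tfrac12\mu_{2q+m}.
\]
The reduced state consists of $x_j\in\C$ for $j\le2q$, of $b_l\in\C$ for the
remaining indices $3q<l\le k$, of two clocks $w_1,w_2\in\C$, and of $v\in\R$.
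Its real dimension is
\begin{equation}\label{eq:order}
r=2k-2q+5\le\lceil4k/3\rceil+6 .
\end{equation}
Define $\Psi:\R^r\to\C^k$ by
\begin{equation}\label{eq:psi}
\begin{gathered}
\Psi_j=x_j\overline{w}_{n_j}\quad(j\le2q),\qquad\Psi_l=b_l\quad(l>3q),\\
\Psi_{2q+m}=\frac{(|x_{2m-1}|^2-|w_1|^2)+\ii(|x_{2m}|^2-|w_1|^2)}{\eps}
\quad(1\le m\le q).
\end{gathered}
\end{equation}
The dynamics are
\begin{equation}\label{eq:model}
\begin{aligned}
\dot w_1&=\ii K^2w_1,\qquad\dot w_2=2\ii K^2w_2,\\
\dot x_j&=\ii(n_jK^2+\mu_j)x_j+Kx_j^2+\ii K\beta_j\big(|x_{j'}|^2-|w_1|^2\big)
+\eps^2vw_{n_j}+\tfrac{\eps}{2}(2-n_j)vx_j,\\
\dot b_l&=\ii\mu_lb_l+v,\\
\dot v&=K(u-\bL\Psi-v).
\end{aligned}
\end{equation}
In real coordinates, this system has the form \eqref{eq:qrom}, and $\Psi$ is
quadratic with $\Psi(0)=0$. Neither depends on the input phases. The state $v$
follows the difference between the input and its reconstruction.

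Given an estimate $\hat\vartheta$ of the phases, we initialize with $w_1=w_2=1$,
$v=0$ and $b_l=e^{\ii\hat\vartheta_l}$. Each pair $(x_{2m-1},x_{2m})$ is
initialized by the encoder in \eqref{eq:am}, applied to the numbers
$e^{\ii\hat\vartheta_j}$ with $j=2m-1,\,2m,\,2q+m$.

\subsection{Tracking guarantee}

The next theorem needs only distinct positive frequencies. Rational
independence is not used.

\begin{thm}\label{thm:rom}
Let $k\ge3$. There are $C,\delta,\eps_0>0$, depending only on the frequencies
and amplitudes, with the following property. For $0<\eps<\eps_0$ and all phases
with $|\hat\vartheta-\vartheta|\le\delta$, the solution of \eqref{eq:model}
initialized as above exists for all $t\ge0$, and it satisfies
$|\bx_r(t)|\le C$ and
\begin{equation}\label{eq:track}
|\Psi(\bx_r(t))-z(t)|\le
C\big(\eps+e^{-\eps^2t/C}|\hat\vartheta-\vartheta|\big).
\end{equation}
\end{thm}

\begin{proof}
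All implied constants below are independent of $\eps$, $t$, $\vartheta$ and
$\hat\vartheta$. We derive the estimates under a priori bounds on the
variables, and verify these bounds in Step~4.

\emph{Step 1: averaging the fast rotation.}
Put $\tau=K^2t$, so that $w_1=e^{\ii\tau}$ and $w_2=e^{2\ii\tau}$, and let
$a_j=x_j\overline w_{n_j}$. Assume $|a_j|\le2$ and $|v|\le1$. Then
$\dot a=Kf(\tau,a)+f^0(a,v)$, where
\[
f_j=a_j^2e^{\ii n_j\tau}+\ii\beta_j(|a_{j'}|^2-1)e^{-\ii n_j\tau},\qquad
f^0_j=\ii\mu_ja_j+\eps^2v+\tfrac\eps2(2-n_j)va_j .
\]
A periodic primitive of $f$ in $\tau$ is given by
\[
\chi_j=\frac1{n_j}\Big(-\ii a_j^2e^{\ii n_j\tau}
-\beta_j(|a_{j'}|^2-1)e^{-\ii n_j\tau}\Big).
\]
Its real derivative with respect to $a$ in the direction $f$ is
\[
(D\chi\,f)_j=\frac1{n_j}\Big(-2\ii a_je^{\ii n_j\tau}f_j
-2\beta_je^{-\ii n_j\tau}\re(\overline a_{j'}f_{j'})\Big).
\]
The second term has mean zero in $\tau$, because $n_j\ne\pm n_{j'}$. The mean
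of the whole expression is therefore
$\langle D\chi\,f\rangle_j=(2\beta_j/n_j)(|a_{j'}|^2-1)a_j$. Let $\tilde\chi$
be the mean-zero periodic primitive of $D\chi\,f-\langle D\chi\,f\rangle$, and
set
\[
y=a-K^{-1}\chi(\tau,a)+K^{-2}\tilde\chi(\tau,a)=a+O(\eps^3).
\]
Differentiation gives $\dot y=f^0-\langle D\chi\,f\rangle+O(K^{-1})$. Hence
\begin{equation}\label{eq:slow}
\dot y_j=\Big(\ii\mu_j-\frac{2\beta_j}{n_j}(|y_{j'}|^2-1)
+\frac\eps2(2-n_j)v\Big)y_j+\eps^2v+O(\eps^3).
\end{equation}

\emph{Step 2: phases and modulations.}
Write $y_j=\sqrt{1+\eps h_j}\,e^{\ii\theta_j}$ and define
$b_{2q+m}=h_{2m-1}+\ii h_{2m}$. Thus $b_l$ is defined for every $l>2q$. Assume
also $|b_l|\le2$. We have $\dot\theta_j=\im(\dot y_j/y_j)$ and
$\eps\dot h_j=2\re(\overline y_j\dot y_j)$. By \eqref{eq:slow} and the choice
of $\beta_j$,
\[
\dot h_{2m-1}=-\mu_{2q+m}h_{2m}+v+O(\eps),\qquad
\dot h_{2m}=\mu_{2q+m}h_{2m-1}+O(\eps).
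\]
Consequently, for all $j\le2q<l$,
\begin{equation}\label{eq:polar}
\dot\theta_j=\mu_j-\eps^2\big(v\sin\theta_j+O(\eps)\big),\qquad
\dot b_l=\ii\mu_lb_l+v+O(\eps).
\end{equation}
Moreover, \eqref{eq:psi} gives
\begin{equation}\label{eq:read}
\Psi_j=e^{\ii\theta_j}+O(\eps),\qquad\Psi_l=b_l+O(\eps^2).
\end{equation}
Let
\[
v_0=u-\sum_{j\le2q}\alpha_j\cos\theta_j-\sum_{l>2q}\alpha_l\re b_l,
\qquad\sigma=v-v_0 .
\]
By \eqref{eq:polar}, $\dot v_0=O(1)$. The last equation of \eqref{eq:model}
and \eqref{eq:read} then yield
\begin{equation}\label{eq:sigma}
\dot\sigma=-K\big(\sigma+O(\eps)\big).
\end{equation}

\emph{Step 3: a triangular form for the errors.}
Let $\varphi_j=\theta_j-\mu_jt-\vartheta_j$ and $\zeta_l=b_l-z_l(t)$, and
assume $|\varphi|\le1$. Put
\[
g_j(t)=\sin(\mu_jt+\vartheta_j),\qquad\tilde g_j=\alpha_jg_j,\qquad
R=\eps+(|\varphi|+|\zeta|+|\sigma|)^2 .
\]
We regard $\zeta$ as a real vector. Define $\bJ\zeta=(\ii\mu_l\zeta_l)_l$ and
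$\mathbf c^\top\zeta=\sum_l\alpha_l\re\zeta_l$, and let $\mathbf 1$ be the
vector all of whose complex entries equal one. Then
$v=\sigma+\tilde g^\top\varphi-\mathbf c^\top\zeta+O(|\varphi|^2)$. With
$\bF=\bJ-\mathbf 1\mathbf c^\top$, the equations \eqref{eq:polar} become
\[
\dot\varphi=-\eps^2\Big(g\,(\tilde g^\top\varphi-\mathbf c^\top\zeta)
+O(|\sigma|+R)\Big),\qquad
\dot\zeta=\bF\zeta+\mathbf 1\tilde g^\top\varphi+O(|\sigma|+R).
\]
Along $\dot\zeta=\bF\zeta$, the function $\frac12\sum_l\alpha_l|\zeta_l|^2$ has
derivative $-(\mathbf c^\top\zeta)^2$. The pair $(\mathbf c^\top,\bJ)$ is
observable, since the $\mu_l$ are distinct and positive. So $\bF$ is Hurwitz.

Let $\bP(t)$ be the solution of $\dot\bP=\bF\bP+\mathbf 1\tilde g^\top$ that is
bounded on $\R$, and set $\bG=g\,(\tilde g^\top-\mathbf c^\top\bP)$. The $j$-th
entry of $\tilde g^\top-\mathbf c^\top\bP$ is the steady-state response to
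$\alpha_jg_j$ of the transfer function
\[
T(s)=1-\mathbf c^\top(s\bI-\bF)^{-1}\mathbf 1
=\Big(1+\sum_{l>2q}\frac{\alpha_ls}{s^2+\mu_l^2}\Big)^{-1}.
\]
At $s=\ii\mu_j$ with $j\le2q$, the sum is finite and purely imaginary, so
$\re T(\ii\mu_j)>0$. The time average of $\bG$ is therefore the positive
diagonal matrix
$\boldsymbol\Lambda=\operatorname{diag}\big(\tfrac12\alpha_j\re T(\ii\mu_j)\big)$.
The difference $\bG-\boldsymbol\Lambda$ is a finite sum of sinusoids with
nonzero frequencies, so it has a bounded primitive $\bQ$. The bounds on $\bP$
and $\bQ$ are uniform in $\vartheta$.

Set $\psi=(\bI+\eps^2\bQ)\varphi$ and $\eta=\zeta-\bP\varphi$. Since
$\dot\varphi=O(\eps^2)$, we obtain
\begin{equation}\label{eq:tri}
\dot\psi=-\eps^2\big(\boldsymbol\Lambda\psi+O(|\eta|+|\sigma|+R)\big),\qquad
\dot\eta=\bF\eta+O(|\sigma|+R).
\end{equation}

\emph{Step 4: a Lyapunov estimate.}
Choose an inner-product norm $\|\cdot\|$ and $\lambda\in(0,1]$ such that
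$\boldsymbol\Lambda\ge\lambda\bI$ and
$\frac{d}{dt}\|\eta\|\le-\lambda\|\eta\|$ along $\dot\eta=\bF\eta$. For
$M\ge1$, let
\[
U=\max\{|\psi|,\ M\|\eta\|,\ M^2|\sigma|\}.
\]
Suppose $U>0$. By \eqref{eq:sigma} and \eqref{eq:tri}, any term that attains
the maximum has derivative at most
\[
-\omega\big(\lambda U-C_0U/M-C_0M^2R\big),
\]
where $\omega=\eps^2$, $1$ or $K$ for the three terms, respectively. Here $C_0$
is independent of $M$, and we may also assume $R\le\eps+C_0U^2$. Fix
$M\ge4C_0/\lambda$. There are then constants $C_1,\delta_1>0$ such that the
upper right derivative of $U$ is at most $-\lambda\eps^2U/2$ whenever
$C_1\eps\le U\le\delta_1$.

The initialization gives $U(0)=O(|\hat\vartheta-\vartheta|+\eps)$, where we
take the branch $\theta_j(0)=\hat\vartheta_j+O(\eps^3)$. For small $\delta$ and
$\eps_0$, it follows that
\[
U(t)\le\max\big\{C_1\eps,\ e^{-\lambda\eps^2t/2}U(0)\big\}
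\]
as long as the a priori bounds hold. After decreasing $\delta$ and $\eps_0$,
this estimate implies $|\varphi|\le\frac12$, $|b_l|\le\frac32$,
$|v|\le\frac12$ and $|a_j|\le\frac32$. The a priori bounds thus hold strictly
at $t=0$ and can never be reached. The solution is therefore global and
bounded, and \eqref{eq:track} follows from \eqref{eq:read}.
\end{proof}

\subsection{Realization by a constant test matrix}

The decoder $\bPi\Psi$ already turns \eqref{eq:track} into a bound on the
full-state error. A small perturbation of this decoder makes \eqref{eq:model}
a projection of the FOM.

\begin{cor}\label{cor:pg}
In the setting of Theorem~\ref{thm:rom}, let $n\ge2k+4r+1$ with $r$ as in
\eqref{eq:order}. For each $\eps\in(0,\eps_0)$ there are matrices
$\bV_1,\bV_2,\bW$, independent of the phases, with $\bW^\top\bV_1=\bI$ and
$\bW^\top\bV_2=\mathbf 0$, for which \eqref{eq:pg} is the system
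\eqref{eq:model} and
\[
|\Phi(\bx_r(t))-\xss(t)|\le
(1+C\|\bPi\|)\big(\eps+e^{-\eps^2t/C}|\hat\vartheta-\vartheta|\big),
\qquad t\ge0 .
\]
\end{cor}

\begin{proof}
Write \eqref{eq:model} as $\dot\bx_r=\mathbf f(\bx_r)+\bB_ru$. With $\bb$ from
Lemma~\ref{lem:krylov}, define $\bN_1,\bN_2\in\R^{n\times r}$ by
\[
[\bN_1\ \ \bN_2]=[\bA^{2k+1}\bb,\ \bA^{2k+3}\bb,\ \dots,\ \bA^{2k+4r-1}\bb].
\]
Since $\bB=p(\bA)\bb$ and $p$ has degree $2k$, the matrix
$[\bPi,\bB,\bN_1,\bN_2,\bA\bN_1,\bA\bN_2]$ has full column rank. For any
$\varrho>0$ we can therefore choose $\bW$ with
\[
\bW^\top[\bPi,\ \bB,\ \bN_1,\ \bN_2,\ \bA\bN_1,\ \bA\bN_2]
=[\mathbf 0,\ \bB_r,\ \varrho^{-1}\bI,\ \mathbf 0,\ \mathbf 0,\
\varrho^{-1}\bI].
\]
Equation \eqref{eq:sylv} gives $\bW^\top\bA\bPi=-\bB_r\bL$. Let $\bV_1$ and
$\bV_2$ be the linear and the symmetric quadratic coefficients of
\[
\Phi(\bx_r)=\bPi\Psi(\bx_r)+\varrho\bN_1\bx_r
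+\varrho\bN_2\big(\mathbf f(\bx_r)+\bB_r\bL\Psi(\bx_r)\big).
\]
Then $\bW^\top\Phi(\bx_r)=\bx_r$ and $\bW^\top\bA\Phi=\mathbf f$, so
\eqref{eq:pg} coincides with \eqref{eq:model}. Finally, take $\varrho$ so small
that $|\Phi-\bPi\Psi|\le\eps$ on the ball $|\bx_r|\le C$.
\end{proof}

This is consistent with Proposition~\ref{prop:2k}. The reproduction is not
exact, and $\bW^\top$ serves only as a test matrix, not as an encoder.

\section{Application to the linear transport equation}\label{sec:example}

The first benchmark of~\cite{PG} is the equation $\xi_t+\xi_y=0$ on $0<y<1$
with inflow $\xi(0,t)=u(t)$. Under the input in \eqref{eq:fom}, its steady
state is
\[
\xi(y,t)=\sum_{j=1}^k\alpha_j\re\big(e^{-\ii\mu_jy}z_j(t)\big)
=:(\bPi z(t))(y).
\]
The map $\bPi:\C^k\to L^2(0,1)$ is injective, and this is the only property of
the FOM used in Theorem~\ref{thm:main}. The threshold $\lceil4k/3\rceil$
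therefore holds for the undiscretized equation. For $k=3$, \eqref{eq:am} gives
the explicit four-dimensional manifold
\[
\Phi(a_1,a_2)(y)=\sum_{j=1}^2\alpha_j\re(e^{-\ii\mu_jy}a_j)
+\frac{\alpha_3}{\eps}\Big((|a_1|^2-1)\cos\mu_3y+(|a_2|^2-1)\sin\mu_3y\Big).
\]
Its error is at most $\eps(\alpha_1+\alpha_2)$ at every point and every time.
For the frequencies $1,\sqrt2,\sqrt3$, on the other hand, the errors of all
three-dimensional quadratic manifolds have a common positive lower bound, even
for $t\in[0,1]$. Table~\ref{tab:orders} compares the orders for larger $k$. The
ROM of Section~\ref{sec:rom} has fewer than $2k$ states as soon as $k\ge9$.

\begin{table}[ht]
\centering
\caption{Real dimensions for $k$ rationally independent frequencies with fixed
amplitudes. The first row is exact; the others give arbitrarily small error.}
\label{tab:orders}
\begin{tabular}{lrrrr}
\toprule
 & $k=3$ & $k=9$ & $k=30$ & $k=300$\\
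\midrule
Linear subspace, or the construction of~\cite{PG} & 6 & 18 & 60 & 600\\
Quadratic ROM (Theorem~\ref{thm:rom}) & 9 & 17 & 45 & 405\\
Smallest quadratic manifold (Theorem~\ref{thm:main}) & 4 & 12 & 40 & 400\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and future directions}\label{sec:conclusion}

Real quadratic manifolds of dimension $r$ can approximate, to arbitrary
accuracy, the response to $\lfloor3r/4\rfloor$ rationally independent sinusoids
of fixed amplitude, and to no more. Moment matching as in~\cite{PG} prescribes
$r/2$ such frequencies. Its count can thus be improved by the factor $3/2$,
asymptotically within the same class of projected models. No choice of
generator, encoder or reduced dynamics improves it further. A gain of quadratic
order requires arithmetic relations among the frequencies.

These results concern dimension, and we claim no gain in running time. The
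decoder \eqref{eq:am} has coefficients of size $1/\eps$, and the model
\eqref{eq:model} oscillates at frequencies of order $\eps^{-6}$. The lower
bound shows that the width is positive below the threshold, but it does not
estimate its size. A quantitative trade-off between dimension, accuracy and
conditioning remains open, as does the exact threshold when $d$ is not a power
of two.

We also do not know the least dimension of a real quadratic manifold that
contains $\T^k$ exactly. It is at least $\lceil4k/3\rceil$ by
Theorem~\ref{thm:lower}, and it is at most $7\lceil k/4\rceil$. To see the
latter for $k=4$, form the quaternions $P=z_1+z_2\mathrm j$ and
$P'=(z_3+\sqrt3\,z_4\mathrm j)/\sqrt2$. They have equal norms, and
$p=(P+P')/2$ never vanishes. Hence $v=p^{-1}(P-P')/2$ is purely imaginary, and
the seven real coordinates of $(p,v)$ return $P=p+pv$ and $P'=p-pv$.

\end{document}
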